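# Mean Wind or Peak Gust: A Dichotomy for Fading-Memory Guidance in Strong Incompressible Windfields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small fixed-wing aircraft meet gusts faster than their airspeed, and the usual remedy is to feed wind measurements into the guidance law. This paper determines when such feedback prevents run-away in a wind that varies in space and time. The aircraft is a kinematic point with airspeed at most $v$ and Brownian position noise of any positive intensity. The wind is incompressible, with speed below some $W>v$. The guidance law is a Markov controller with compact state space and fading memory (a Doeblin condition). It uses neither absolute position nor absolute time, and responds continuously to finite-range wind readings taken at Poisson times. Call it *neutral* if the distribution of its future air velocity does not depend on the reading under which it has settled. We prove that a neutral controller feels only the mean wind, with exponential error bounds. Every other controller can be captured. For any prescribed mean of length below $W$, including zero, a smooth space-time periodic wind chosen for that controller carries the aircraft at a velocity arbitrarily close to any given vector of length at most $W-v$. Within this class, a law that compensates for the wind can always be blown away by a wind of zero mean.

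## I. INTRODUCTION

A slow aircraft cannot hold its position in a uniform wind faster than its airspeed. Strong winds, however, often consist of fast gusts around a much weaker mean. It is then natural to hope that the ground lost in a gust will be recovered afterwards. Whether this happens depends on the guidance law, because the law decides which parts of the windfield the aircraft visits.

Common path-following laws react to the wind through the measured ground velocity [3], [4]. Furieri, Stastny, Marconi, Siegwart and Gilitschenski [1] use a wind estimate to extend look-ahead guidance to winds above the airspeed. Their law holds the desired course when this is feasible, and otherwise turns progressively into the wind. It was developed further in [2]. The stability analysis in [1] assumes constant wind, and varying wind is examined by simulation and in flight.

Variable flows are better understood when the flow is known. Burago, Ivanov and Novikov [5], [6] proved that a slow vehicle can reach every point in a bounded incompressible flow whose large-scale averages are slower than the vehicle. Burago [7] determines when a steady flow strictly helps. These results concern the existence of a control, and do not say which on-board laws work.

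Local sensing has been studied mainly by simulation, where it gives clear gains in particular flows [8]–[10]. A response to the flow can also trap a swimmer, as happens to plankton in shear [11]. Both are related to ratchet effects [12], for which exceptions are known in specific models [13]. At the other extreme, it is classical that a diffusing particle which ignores a periodic incompressible flow is transported by its mean; see [14] for Gaussian estimates. We know of no earlier criterion separating these behaviours for a general class of controllers.

This paper gives such a criterion for the noisy kinematic model and the fading-memory Markov controllers of Section II. The controller may contain turn-rate limits, filters, randomization and a sensor that sees the wind throughout a ball around the aircraft. Theorem 1 shows that there are only two possibilities, distinguished by a bench test. A controller that passes the test is affected only by the mean wind. For a controller that fails it, however slightly, a suitably chosen wind of zero mean is as dangerous as a uniform wind at peak gust strength. The periods of that wind depend on the controller and may be large.

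Section V applies this result to a sampled, noisy implementation of the law of [1]. It also shows that the original deterministic law has a stable run-away motion in a steady sinusoidal shear of arbitrarily weak mean.

**Notation.** $B(R)$ is the ball of radius $R$ about the origin of $\mathbb R^d$. Cubes are axis-parallel, and $\mathcal U_Q$ is the uniform distribution on $Q$. The space $C(Z)$ consists of complex continuous functions with the supremum norm. We write $\mu g=\int g\,d\mu$, and operators act componentwise on vectors. The positive constants $c,C$ may change from line to line.

## II. PROBLEM DEFINITION

### A. A Markov framework for autonomous guidance

Fix $d\ge2$, speeds $W>v>0$, and positive constants $\kappa,\lambda,\rho$.

A *field* is a smooth divergence-free map $\omega:\mathbb R^d\to\mathbb R^d$ with $\sup|\omega|<W$. We write $\omega_x=\omega(x+\cdot)$ and identify vectors with constant fields. A *wind* is a map $w(t,x)$ such that each $w(t,\cdot)$ is a field. It is smooth apart from jumps at a locally finite set of times. We write $w_{t,x}=w(t,x+\cdot)$. A wind is *$\ell$-periodic* if it has period $\ell$ in each space coordinate, and *periodic* if it is periodic in both space and time.

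The position of the aircraft obeys

$$dX_t=\big(w(t,X_t)+u(z_t)\big)\,dt+\sqrt{2\kappa}\,dB_t. \tag{1}$$

The Brownian motion $B$ represents unresolved turbulence. The state $z_t$ collects the heading, the attitude and the memory of the controller, and $u(z_t)$ is the air velocity.

An *autopilot* consists of:

- a compact metric space $Z$ and a continuous map $u:Z\to\mathbb R^d$ with $|u|\le v$;
- a Feller process on $Z$ with generator $\mathcal A$, called the *free motion*;
- a Markov kernel $P_\omega$ on $Z$ for each field $\omega$.

Readings arrive at the times of a Poisson process of rate $\lambda$. Between readings, $z_t$ follows the free motion. At a reading it is resampled from $P_\omega(z_{t-},\cdot)$ with $\omega=w_{t,X_t}$. All sources of randomness are independent. Every autopilot is assumed to satisfy two conditions.

**(A1) Finite range.** $P_\omega$ depends only on the restriction of $\omega$ to $B(\rho)$. For $g\in C(Z)$, the value $P_\omega g(z)$ is jointly continuous in $(\omega,z)$, with the $C^\infty_{\rm loc}$ topology on fields.

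**(A2) Fading memory.** There are $\tau,\gamma>0$ and a probability measure $\nu$ such that the distribution of the free motion at time $\tau$ is at least $\gamma\nu$, from every initial state.

Thus an autopilot deprived of readings has some chance of forgetting its past. The free motion may be a differential equation, so constant airspeed and bounded turn rate are allowed. Absolute position does not enter. This is the situation outside the boundary layer of a straight path, where the look-ahead vector of [1] is constant.

The following standard facts are proved in the Appendix.

**Lemma 1.**

(a) For $\ell>0$ and $T\ge\tau$ there is $\varepsilon_0>0$ with the following property. In any wind, if $X_s$ lies in a cube $Q$ of side $\ell$, the conditional distribution of $(X_{s+T},z_{s+T})$ is at least $\varepsilon_0\,\mathcal U_Q\otimes\nu$.

(b) In an $\ell$-periodic wind, the distributions of $(X_t\bmod\ell,z_t)$ from two initial conditions differ by at most $Ce^{-ct}$ in total variation. The constants depend on the wind only through $\ell$.

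(c) Each periodic wind has a *drift* $V(w)$ such that $X_t/t\to V(w)$ almost surely. Uniformly in the starting time $s$ and the starting state,

$$\mathbb P\Big(\sup_{0\le t\le h}|X_{s+t}-X_s-tV(w)|\ge r\Big)\le Ce^{-cr^2/(1+h)}. \tag{2}$$

### B. Neutrality and Control Objective Formulation

Let the unit vector $e$ point away from the path. A minimal requirement is that winds of zero mean should not prevent the return of the aircraft.

**Safety Objective.** $e\cdot V(w)<0$ for every periodic wind of zero mean.

To decide this objective, place the autopilot on a bench and supply its readings artificially. If every reading equals $\omega$, its generator is

$$\mathcal L_\omega=\mathcal A+\lambda(P_\omega-I).$$

By (A2) and Doeblin's theorem [17], this process converges exponentially fast, uniformly in $\omega$, to a unique invariant distribution $\pi_\omega\ge\gamma e^{-\lambda\tau}\nu$. In a constant wind $a$, the drift is therefore $V(a)=a+\pi_au$.

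**Definition.** Start the autopilot from $\pi_\omega$, and from time $0$ supply readings given by a piecewise constant test signal. The autopilot is *neutral* if, for every test signal, the distribution of the path $(u(z_t))_{t\ge0}$ does not depend on $\omega$.

An autopilot that ignores its sensor is neutral. So is one that redraws its heading from a fixed distribution at a wind-dependent rate. An autopilot that *compensates*, meaning that $\pi_au$ depends on $a$, is not neutral.

We say that $e\cdot w$ has *mean at most $m$ at scale $(L,T)$* if its average over $[s,s+T]\times Q$ is at most $m$ for all $s$ and all cubes $Q$ of side $L$.

Let $\mathcal V$ be the closed convex hull of $\{V(a):|a|<W\}$. Since $|V(a)-a|\le v$, its support function is at least $W-v$ in every unit direction. Hence $\mathcal V$ contains every vector of length at most $W-v$.

**Theorem 1.** *Consider (1), with $W>v$, $\kappa>0$ and an autopilot satisfying (A1) and (A2).*

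*(a) Suppose the autopilot is neutral, and put $\bar u=\pi_0u$. For each unit vector $e$, each $m$ and all $\varepsilon,L,T>0$, there are $\alpha,c,C>0$ such that*

$$\mathbb E\exp\Big(\alpha\big[e\cdot(X_{s+h}-X_s)-(m+e\cdot\bar u+\varepsilon)h\big]\Big)\le Ce^{-ch},\qquad h\ge0. \tag{3}$$

*This holds from every starting time and state, in every wind for which $e\cdot w$ has mean at most $m$ at scale $(L,T)$. In particular, the drift in a periodic wind is its space-time mean plus $\bar u$.*

*(b) Suppose the autopilot is not neutral. For every $\bar w$ with $|\bar w|<W$, every $V^\star\in\mathcal V$ and every $\varepsilon>0$, there is a smooth periodic wind whose spatial mean is $\bar w$ at every instant and for which*

$$|V(w)-V^\star|<\varepsilon .$$

*If $P_\omega$ depends only on $\omega(0)$, this wind can also be chosen with $\sup|\nabla_xw|<\varepsilon$.*

*Consequently, the Safety Objective holds if and only if the autopilot is neutral and $e\cdot\bar u<0$.*

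Part (a) is proved in Section III and part (b) in Section IV. The radius $W-v$ cannot be increased in general. Indeed, a non-neutral autopilot may keep $u$ arbitrarily close to $-ve$.

### C. The Observable Subspace and the Dynamics in Calm Air

We first express neutrality in the manner of realization theory for bilinear systems [18]. For a constant reading $\omega$ and $k\in\mathbb R^d$, define

$$G^{\omega,k}_tg(z)=\mathbb E_z\Big[e^{ik\cdot\int_0^tu(z_r)dr}g(z_t)\Big],\qquad G_t^\omega=G_t^{\omega,0}.$$

This semigroup on $C(Z)$ has generator $\mathcal L_\omega+ik\cdot u$. Let $\mathcal O$ be the smallest closed subspace that contains $1$ and is invariant under all $G_t^{\omega,k}$.

Products of these operators, applied to $1$, give the joint characteristic functions of the increments of $\int u$ under test signals. Hence the autopilot is neutral exactly when all the $\pi_\omega$ agree on $\mathcal O$.

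We will use an elementary fact about strongly continuous semigroups.

**(P)** Suppose a closed subspace $N$ is invariant under $e^{t\mathcal G}$, and $K$ is bounded. Then $N$ is invariant under $e^{t(\mathcal G+K)}$ if and only if $KN\subset N$.

One implication follows from the perturbation series. The other follows from $t^{-1}(e^{t(\mathcal G+K)}-e^{t\mathcal G})g\to Kg$. In particular, $\mathcal O$ is invariant under each $P_\omega-P_{\omega'}$ and under multiplication by the components of $u$.

**Lemma 2.** Fix a field $\omega'$. The autopilot is neutral if and only if $\pi_{\omega'}(P_\omega-P_{\omega'})g=0$ for all fields $\omega$ and all $g\in\mathcal O$.

*Proof.* Duhamel's formula and the invariance of $\pi_{\omega'}$ give

$$\pi_{\omega'}G^\omega_tg-\pi_{\omega'}g=\lambda\int_0^t\pi_{\omega'}(P_\omega-P_{\omega'})G_r^\omega g\,dr .$$

If the stated condition holds, the integrand vanishes for $g\in\mathcal O$, and $t\to\infty$ gives $\pi_\omega g=\pi_{\omega'}g$. If the autopilot is neutral, the left side vanishes, and we differentiate at $t=0$. ∎

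Next, let $S_{s,t}$ be the transition operators of $(X,z)$ in a wind $w$, and let $H_t$ be those in calm air. Regard a function $\Phi(x,z)$ as a $C(Z)$-valued function of $x$. If $\varphi_t$ is the density of $\sqrt{2\kappa}B_t$, then $H_t\Phi(x)=\int h_t(y)\Phi(x+y)\,dy$, where

$$h_t(y)g(z)=\mathbb E_z\Big[\varphi_t\Big(y-\int_0^tu(z_r)dr\Big)g(z_t)\Big]=\int e^{-ik\cdot y-\kappa|k|^2t}\,G_t^{0,k}g(z)\,\frac{dk}{(2\pi)^d}. \tag{4}$$

For bounded $t$, the first expression gives $\|H_t\|\le C$ and $\|\nabla H_t\|\le Ct^{-1/2}$. These bounds hold in the supremum norm and in the weighted norm $\sup_xe^{|x|}\|\Phi(x)\|$.

Dynkin's formula for $H_{t-r}\Phi(X_r,z_r)$ gives

$$S_{s,t}=H_{t-s}+\int_s^tS_{s,r}K_rH_{t-r}\,dr,\qquad K_r=w(r,x)\cdot\nabla+\lambda(P_{w_{r,x}}-P_0). \tag{5}$$

One checks this first on $e^{ik\cdot x}g(z)$ with $g$ in the domain of $\mathcal A$, and then by approximation. Iterating (5) expands $S_{s,t}$ in time integrals of products $HKH\cdots KH$. On bounded time intervals, the term with $j$ factors $K$ has norm at most $C^{j+1}/\sqrt{j!}$ in either norm. We call this expansion the *Duhamel series*.

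## III. THE NEUTRAL CASE

Throughout this section the autopilot is neutral. We first treat a uniformly spread swarm of independent aircraft, and then a single aircraft.

### A. A uniform swarm stays uniform

Start at time $s$ from the measure $\mu_s=dx\otimes\pi_0$, and put $\mu_t=\mu_sS_{s,t}$.

**Lemma 3.** For $\phi\in C_c(\mathbb R^d)$ and $g\in\mathcal O$, we have $\mu_t(\phi g)=(\pi_0g)\int\phi\,dx$.

*Proof.* By the second expression in (4), $H_t$ preserves $\mathcal O$-valued functions. So does $K_r$, by (P). Moreover $\mu_sH_t=\mu_s$.

Let $\Psi$ be $\mathcal O$-valued, with $\Psi$ and $\nabla\Psi$ decaying exponentially. Then

$$\mu_sK_r\Psi=\int w\cdot\nabla(\pi_0\Psi)\,dx+\lambda\int\pi_0(P_{w_{r,x}}-P_0)\Psi(x)\,dx=0,$$

by incompressibility and Lemma 2. The Duhamel series for $S_{s,t}(\phi g)$ converges in the weighted norm, so it can be integrated term by term against $\mu_s$. Only its first term contributes. ∎

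Taking $g=1$ and the components of $u$, we see that the swarm has density one and local mean air velocity $\bar u$ at all times.

### B. From the swarm to one aircraft

We prove (3) by an exponentially weighted $L^2$ estimate, following the idea of Davies [15]. Replacing $T$ by a multiple, assume $T\ge\tau$. For $t\ge s$, put

$$\xi=e\cdot(X_{t+T}-X_t)-(m+e\cdot\bar u+\varepsilon)T,\qquad b(x,z)=\mathbb E[\xi\mid X_t=x,\ z_t=z].$$

The variable $\xi$ is the sum of a bounded term and a Gaussian one, and $b$ is bounded.

*1) Averages over cubes.* Let $Q$ be a cube whose side $\ell$ is a multiple of $L$. In the swarm, and for $t\le r\le t+T$, the event $\{X_t\in Q,\ X_r\notin Q\}$ has measure $O(\ell^{d-1})$. By Lemma 3, the event $\{X_t\notin Q,\ X_r\in Q\}$ has the same measure.

When integrating the velocity at time $r$, we may therefore replace the condition $X_t\in Q$ by $X_r\in Q$, at a cost $O(\ell^{d-1})$. Lemma 3 and the hypothesis on the mean give

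$$\int_{Q\times Z}b\,d\mu_t\le-\varepsilon T\ell^d+C\ell^{d-1}\le-\delta\ell^d,\qquad\delta=\varepsilon T/2, \tag{6}$$

once $\ell$ is large. Fix such an $\ell$ and tile $\mathbb R^d$ by these cubes.

*2) Contraction over one step.* Let $g\ge0$ be bounded and lie in $L^2(\mu_{t+T})$. Put

$$f=S_{t,t+T}g,\qquad\sigma^2=S_{t,t+T}(g^2)-f^2 .$$

In this step, the norm of $g$ is taken in $L^2(\mu_{t+T})$ and all other norms in $L^2(\mu_t)$. Then $\|f\|^2+\|\sigma\|^2=\|g\|^2$.

Let $\tilde g$ equal $(\mathcal U_Q\otimes\nu)g$ on each cube $Q$ of the tiling. Lemma 1(a) and Jensen's inequality give $\sigma^2\ge\varepsilon_0(f-\tilde g)^2$. By (6), $\int(b+\delta)\tilde g^2d\mu_t\le0$. Hence

$$\int(b+\delta)f^2d\mu_t\le\int(b+\delta)(f^2-\tilde g^2)\,d\mu_t\le C\|\sigma\|\|g\|. \tag{7}$$

Define $S^\alpha g=\mathbb E[e^{\alpha\xi}g(X_{t+T},z_{t+T})\mid X_t,z_t]$. Write this as a product of means plus a covariance. For $0<\alpha\le1$, the Cauchy–Schwarz inequality gives

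$$S^\alpha g\le(1+\alpha b+C\alpha^2)f+C\alpha\sigma .$$

Square, integrate and use (7). For small $\alpha$ we obtain

$$\begin{aligned}\|S^\alpha g\|^2&\le(1-2\alpha\delta)\|f\|^2+C\alpha\|\sigma\|\|g\|+C\alpha^2\|g\|^2\\&\le(1-2\alpha\delta)\|f\|^2+\tfrac12\|\sigma\|^2+C\alpha^2\|g\|^2\le(1-\alpha\delta)\|g\|^2.\end{aligned} \tag{8}$$

*3) Iteration.* Let $\Xi_n$ be the sum of $\xi$ over $n$ successive steps from time $s$. Start from $\mathcal U_Q\otimes\pi_0$. Apply (8) $n$ times to the indicator of the ball of radius $An$ concentric with $Q$.

Paths ending in this ball contribute at most $C(An)^{d/2}(1-\alpha\delta)^{n/2}$ to $\mathbb Ee^{\alpha\Xi_n}$. For a large fixed $A$, Gaussian tail bounds show that the other paths contribute at most $Ce^{-n}$. Thus $\mathbb Ee^{\alpha\Xi_n}\le Ce^{-cn}$, uniformly in $s$ and $Q$. Since $\pi_0\ge c\nu$, the same holds from $\mathcal U_Q\otimes\nu$.

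Let $M_n$ be the supremum of $\mathbb Ee^{\alpha\Xi_n}$ over all starting times and states. Split the first transition into $\varepsilon_0\,\mathcal U_Q\otimes\nu$ and a remainder. On the first part $\xi$ is bounded. The integral of $e^{\alpha\xi}$ against the remainder is at most $1-\varepsilon_0+C\alpha$. If $\alpha$ was chosen small enough,

$$M_n\le Ce^{-cn}+(1-\varepsilon_0/2)M_{n-1}.$$

So $M_n$ decays exponentially. A final incomplete step costs a constant factor, which proves (3).

For a periodic wind, apply (3) to every $e$ and $\varepsilon$, with $L,T$ equal to the periods. This identifies the drift and completes the proof of Theorem 1(a). ∎

## IV. THE NON-NEUTRAL CASE

Fix $\bar w$ with $|\bar w|<W$, and put $V_0=V(\bar w)$. We first show that any failure of neutrality produces a net displacement under some localized gust. We then amplify this displacement, however small, into capture.

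### A. Gusts that displace a uniform swarm

Define

$$\chi=\int_0^\infty G_t^{\bar w}(u-\pi_{\bar w}u)\,dt,\qquad\Gamma_\omega=\omega(0)-\bar w+\lambda(P_\omega-P_{\bar w})\chi .$$

Since $\mathcal L_{\bar w}\chi=\pi_{\bar w}u-u$, Dynkin's formula gives, in any wind,

$$\mathbb E\big[X_t-X_0+\chi(z_t)-\chi(z_0)\big]-tV_0=\mathbb E\int_0^t\Gamma_{w_{r,X_r}}(z_r)\,dr. \tag{9}$$

Also $\Gamma_{\bar w}=0$, and $\pi_a\Gamma_a=V(a)-V_0$ for constant $a$.

A *gust* is a field equal to $\bar w$ outside a compact set. The next lemma is proved in the Appendix.

**Lemma 4.** For every $R$ there is $R'$ such that each field agrees on $B(R)$ with a gust equal to $\bar w$ outside $B(R')$.

Call a wind *piecewise steady* if it consists of finitely many steady pieces. An *array* is a piecewise steady, $\ell$-periodic wind on an interval $[0,T]$, with $\ell>4\rho$, that equals $\bar w$ outside $B(\ell/4)+\ell\mathbb Z^d$. Its *yield* is

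$$\beta=\mathbb E\int_0^T\Gamma_{w_{r,X_r}}(z_r)\,dr,$$

where $X_0$ is uniform on a period cell and $z_0$ is independent with distribution $\pi_{\bar w}$. We call this the *uniform start*.

**Proposition 1.** If every array has zero yield, the autopilot is neutral.

*Proof.* We study the functions whose expectation is zero in every piecewise steady periodic wind. We will show that their high Fourier coefficients all range over one subspace, which contains $\mathcal O$.

*1) Removing the restriction to arrays.* For a gust $\omega$, the function $\Phi_\omega(x,z)=\Gamma_{\omega_x}(z)$ is continuous and compactly supported. Let $\mu_t^w$ be the evolution of $dx\otimes\pi_{\bar w}$ in a piecewise steady wind $w$. We claim that

$$\mu_t^w\Phi_\omega=0. \tag{10}$$

First let $w$ be an array on $[0,t]$ with a large period. Append the periodic repetition of $\omega$ on $[t,t+h]$. Both arrays have zero yield. Subtracting the yields, dividing by $h$ and letting $h\to0$ gives (10).

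For general $w$, Lemma 4 provides arrays of arbitrarily large period that agree with $w$ on $B(R)$. Paths staying in $B(R-\rho)$ have the same distribution in both winds. Consider the paths that meet the complement of this ball and end in the support of $\Phi_\omega$. By the bound on the velocity in (1) and Gaussian tails, their measure tends to zero as $R\to\infty$, uniformly in the wind. This proves (10).

*2) Fourier decomposition.* Take $R'$ from Lemma 4 with $R=\rho$, and fix $\ell>4\max(R',\rho)$. Let $\mathbb T=\mathbb R^d/\ell\mathbb Z^d$, with frequencies $k,q\in(2\pi/\ell)\mathbb Z^d$.

A *test field* is the $\ell$-periodic repetition of a gust equal to $\bar w$ outside $B(R')$. Every possible reading is produced at $x=0$ by some test field. Every test field produces the reading $\bar w$ for $x$ in a nonempty open set.

Let $\mathcal N\subset C(\mathbb T\times Z)$ consist of those $\Phi$ for which $\mathbb E\Phi(X_t,z_t)=0$, from the uniform start, for all $t\ge0$ and all piecewise steady $\ell$-periodic winds. This is a closed, translation-invariant subspace, so it contains the Fourier components of its elements. By appending a steady piece, we see that it is invariant under the semigroup $S_h^w$ of any steady $\ell$-periodic wind $w$. Put

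$$N_k=\{g\in C(Z):e^{ik\cdot x}g\in\mathcal N\}.$$

For $g\in N_k$, formula (5) gives the uniform limit

$$h^{-1}(S_h^w-S_h^{\bar w})(e^{ik\cdot x}g)\longrightarrow e^{ik\cdot x}\big[ik\cdot(w-\bar w)+\lambda(P_{w_x}-P_{\bar w})\big]g$$

as $h\to0$. The limit lies in $\mathcal N$. Let $\hat w(q)$ and $D_w(q)$ be the $q$-th Fourier coefficients of $w$ and of $x\mapsto\lambda(P_{w_x}-P_{\bar w})$. For $q\ne0$ we obtain

$$\big[ik\cdot\hat w(q)+D_w(q)\big]N_k\subset N_{k+q},\qquad\|D_w(q)\|\le2\lambda. \tag{11}$$

Incompressibility gives $q\cdot\hat w(q)=0$.

*3) The spaces $N_k$ coincide at high frequency.* Suppose the line through two frequencies $k\ne k'$ has distance $\Delta>0$ from the origin. Let $p$ be the unit vector pointing to its nearest point. Then $p\cdot(k'-k)=0$ and $p\cdot k=\Delta$. Apply (11) to the shear $w=\frac W2\,p\cos((k'-k)\cdot x)$. It shows that

$$M_{k,k'}=I+\frac4{iW\Delta}D_w(k'-k)$$

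maps $N_k$ into $N_{k'}$, and that $\|M_{k,k'}-I\|\le\eta:=8\lambda/(W\Delta)$.

Write $[g]_k=\operatorname{dist}(g,N_k)$. Then $[M_{k,k'}g]_{k'}\le(1+\eta)[g]_k$. Together with the same bound for $k,k'$ exchanged, this gives

$$\big|[g]_k-[g]_{k'}\big|\le2\eta\|g\| .$$

Any two frequencies of length at least $r$ can be joined to a third by lines with $\Delta\ge r/2$. Indeed, take the third far away, in a direction making an angle of at least $45^\circ$ with both $\mathbb Rk$ and $\mathbb Rk'$. Hence, as $|k|\to\infty$, the seminorms $[\,\cdot\,]_k$ converge to a seminorm $[\,\cdot\,]$, uniformly on bounded sets. Let $N$ be its kernel, a closed subspace.

Take $k=jq$ in (11). The first term vanishes by incompressibility, and $j\to\infty$ gives

$$[D_w(q)g]\le2\lambda[g]\qquad(q\ne0). \tag{12}$$

In particular, $[g]\le2[M_{k,k'}g]$ whenever $\eta\le\frac12$.

Now fix $|k|\ge k_0:=32\lambda/W$, and let $k'\to\infty$ with $\Delta\ge|k|/2$, so that $\eta\le\frac12$.

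- If $g\in N_k$, then $[M_{k,k'}g]_{k'}=0$. Uniform convergence gives $[g]\le2[M_{k,k'}g]\to0$, so $g\in N$.
- If $g\in N$, put $f=M_{k',k}^{-1}g$. Then $\|f\|\le2\|g\|$ and $[f]=0$. Hence $[g]_k\le\frac32[f]_{k'}\to0$, so $g\in N_k$.

We have proved that

$$N_k=N\qquad\text{for all }|k|\ge k_0. \tag{13}$$

In each remaining step we use the following observation. A trigonometric polynomial with values in a Banach space is zero if it vanishes on a nonempty open set.

*4) Invariance of $N$.* Let $g\in N$ and let $w$ be a test field. By (12), the function $x\mapsto(P_{w_x}-P_{\bar w})g$ is constant modulo $N$. It vanishes on an open set. Evaluating at $x=0$ gives $(P_\omega-P_{\bar w})N\subset N$ for every field $\omega$.

Next,

$$S_t^{\bar w}(e^{ik\cdot x}g)=e^{ik\cdot x+t(ik\cdot\bar w-\kappa|k|^2)}G_t^{\bar w,k}g .$$

By (13), $N$ is thus invariant under $G_t^{\bar w,k}$ for every frequency with $|k|\ge k_0$. By (P), it is invariant under multiplication by $(k-k')\cdot u$ for two such frequencies, hence by each component of $u$. A second use of (P) shows that $N$ is invariant under all $G_t^{\omega,k}$, $k\in\mathbb R^d$.

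*5) $N$ contains $\mathcal O$.* For a test field $w$, (10) says that the components of $\Gamma_{w_x}(z)$ belong to $\mathcal N$. By (13), they are trigonometric polynomials in $x$ modulo $N$. They vanish on an open set. Hence the components of $\Gamma_\omega$ lie in $N$ for every $\omega$.

By Step 4, the same holds for $G_t^a\Gamma_a$ and for its limit as $t\to\infty$, the constant $V(a)-V_0$. If $v<|a|<W$, then $V(a)\ne V(-a)$, so one of these constants is nonzero. Thus $1\in N$, and $\mathcal O\subset N$.

*6) Neutrality.* Let $g\in N$, let $w$ be a test field, and use (11) with $|k|\ge k_0$ and $q=-k$. This gives $D_w(-k)g\in N_0$. Taking $t=0$ in the definition of $\mathcal N$ shows that $\pi_{\bar w}$ vanishes on $N_0$.

Therefore $x\mapsto\pi_{\bar w}(P_{w_x}-P_{\bar w})g$ is a trigonometric polynomial. It vanishes on an open set, hence also at $x=0$. Since $\mathcal O\subset N$, Lemma 2 shows that the autopilot is neutral. ∎

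### B. Gathering and carrying

Assume now that the autopilot is not neutral. Proposition 1 provides an array $w$ on $[0,T]$, of some period $\ell$, with yield $\beta\ne0$. We use it as a ratchet to gather the aircraft into thin strips, which a strong wind then carries away.

*1) A wind with a different drift.* Replace $w$ by $\bar w+\zeta(t)(w-\bar w)$. Here $\zeta$ is smooth, takes values in $[0,1]$, vanishes near $0$, $T$ and the switching times, and equals $1$ outside a set of small measure. By dominated convergence in the Duhamel series, the new yield, still called $\beta$, is nonzero.

Extend this wind by $\bar w$ on $[T,T']$ and repeat it with period $T'$. Call the result $w^1$, and put $V_1=V(w^1)$.

The uniform start is invariant in the constant wind $\bar w$. By Lemma 1(b), the invariant distribution for $w^1$ at multiples of $T'$ therefore tends to the uniform start as $T'\to\infty$. By (9), $T'(V_1-V_0)\to\beta$. Fix $T'$ with $V_1\ne V_0$.

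The difference $w^1-\bar w$ is a sum of disjoint space-time translates of one smooth, compactly supported *pulse*. A compactly supported divergence-free field has zero integral. Removing any set of pulses periodically therefore leaves a smooth wind with spatial mean $\bar w$.

Call a vector $a$ *admissible* if $|a|<W$ and there is $n\in\mathbb Z^d$ with

$$n\cdot(a-\bar w)=0,\qquad b:=n\cdot(V_1-V_0)>0 .$$

Rational directions not orthogonal to $V_1-V_0$ are dense, and $d\ge2$. So admissible vectors are dense in $B(W)$.

Fix an admissible $a$ with its $n$, a small $\delta>0$, and a large multiple $R$ of $\ell$. We construct an $R$-periodic *cycle* of duration $t_2=t_1/\delta$, where $t_1=R/b$. Limits below are taken as $R\to\infty$.

*2) Gathering.* Put $y(t,x)=n\cdot(x-tV_0)/R$ and $y_t=y(t,X_t)$. During $[0,t_1]$, keep exactly those pulses whose supports lie in

$$\{0<t<t_1,\ \ y\in(4\delta,1)+\mathbb Z\}.$$

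Consider the intervals $I_1=[5\delta,1-\delta]$ and $I_0=[1+\delta,1+3\delta]$, and let $R$ be large. While $y_t\in I_1$ and $t\le t_1-T'$, the wind within sensor range equals $w^1$. While $y_t\in I_0$, it equals $\bar w$.

Apply the Markov property and (2) at each of the $O(R)$ integer times in $[0,t_1]$. A deviation of order $R$ has probability at most $Ce^{-cR}$ each time. Displacements over time intervals of bounded length are $o(R)$ with probability tending to one. Thus, with probability $1-o(1)$ uniformly in the initial state, the following hold for all $0\le s<t\le t_1$:

- if $y$ stays in $I_1$ during $[s,t]$, then $|y_t-y_s-b(t-s)/R|<\delta/2$;
- if $y$ stays in $I_0$ during $[s,t]$, then $|y_t-y_s|<\delta/2$.

On this event, $y$ cannot descend from $6\delta$ to $5\delta$, or from $1-\delta$ to $1-2\delta$. Nor can it rise from $1+\delta$ to $1+2\delta$, or remain in $I_1$ throughout $[0,t_1]$. It follows that

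$$y_0\in[6\delta,1]\quad\Longrightarrow\quad|y_{t_1}-1|\le2\delta. \tag{14}$$

*3) Carrying.* Choose a smooth $1$-periodic function $F$ of mean zero, with $F=1$ on $[-4\delta,4\delta]$ and $-10\delta\le F\le1$. During $[t_1,t_2]$, use the wind

$$\bar w+\zeta(t)F(y')(a-\bar w),\qquad y'=\frac{n\cdot\big(x-t_1V_0-(t-t_1)V(a)\big)}R .$$

Here $\zeta$ is a smooth cutoff that vanishes near $t_1$ and $t_2$, and equals $1$ except within unit time of them. This wind is divergence-free because $n\cdot(a-\bar w)=0$. Its spatial mean is $\bar w$, and its speed is below $W$ when $\delta$ is small.

By (14), the aircraft begins this phase with $|y'-1|\le2\delta$. While $|y'-1|\le3\delta$ and $\zeta=1$, it senses and experiences the constant wind $a$. The strip moves at the corresponding drift $V(a)$. By (2), with probability $1-o(1)$ the aircraft stays in the strip and is displaced by $(t_2-t_1)V(a)+o(R)$.

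Now translate the whole cycle by a random vector, uniform on $[0,R)^d$. Whatever the initial state, $y_0$ becomes uniform modulo one. The premise of (14) then fails, modulo one, with probability $6\delta$. Gathering occupies a fraction $\delta$ of the cycle, the velocity in (1) is bounded by $2W$, and the Brownian displacement has expected size $o(t_2)$. For large $R$ we conclude that

$$\mathbb E\,|X_{t_2}-X_0-t_2V(a)|\le C_W\,\delta\,t_2 \tag{15}$$

from every initial state, where $C_W$ depends only on $W$.

*4) A deterministic periodic wind.* By (A1) and Duhamel's formula, $G_t^au$ is continuous in $a$. It converges to $\pi_au$ uniformly in $a$, so $V(a)$ is continuous. Hence $V^\star$ is within $\varepsilon/8$ of a convex combination of $V(a_1),\dots,V(a_J)$ with all $a_j$ admissible.

Choose $\delta$ with $C_W\delta<\varepsilon/4$, and then $R$, so that (15) holds for each $a_j$. Choose a finite list of the corresponding cycles whose time-weighted average of the $V(a_j)$ is within $\varepsilon/4$ of $V^\star$.

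Run through this list many times, with independent random translations for all cycles. Let $\mathcal T$ be the total duration. From one fixed initial state, (15) and the triangle inequality give

$$\mathbb E\,|X_{\mathcal T}-X_0-\mathcal TV^\star|\le\varepsilon\mathcal T/2 .$$

Some deterministic choice of the translations satisfies the same bound. Fix it.

By Lemma 1(b), changing the initial distribution changes the expected velocity at time $t$ by at most $Ce^{-ct}$. It therefore changes the expected displacement by at most a constant $C_R$, independent of $\mathcal T$ and of the translations.

Repeat the wind with period $\mathcal T$. It is smooth, because every phase equals $\bar w$ near its ends. Starting from its invariant distribution gives

$$|V(w)-V^\star|\le\varepsilon/2+C_R/\mathcal T,$$

which is less than $\varepsilon$ if $\mathcal T$ was taken large.

### C. Winds of small gradient

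Suppose finally that $P_\omega$ depends only on $\omega(0)$. Let $\beta(\sigma)$ be the yield of the dilated array $w(t,\sigma x)$, for $0<\sigma\le1$.

In the coordinate $\sigma X$, the readings and $\Gamma$ do not depend on $\sigma$. The transport term of $K_r$ is multiplied by $\sigma$, and the Gaussian in (4) becomes $\sigma^{-d}\varphi_t(y/\sigma-\int u)$.

This kernel is holomorphic in the sector $|\arg\sigma|<\pi/4$. The supremum-norm bounds on $H_t$ and $\nabla H_t$ hold locally uniformly there, because $\operatorname{Re}\sigma^{-2}>0$ and $|\int u|\le vt$. The Duhamel series therefore extends $\beta$ holomorphically to the sector. Since $\beta(1)\ne0$, there are arbitrarily small $\sigma>0$ with $\beta(\sigma)\ne0$.

Use such a dilated array in Section IV-B. The gathering phases then have spatial gradient $O(\sigma)$, and the carrying phases have spatial gradient $O(1/R)$. This completes the proof of Theorem 1. ∎

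## V. CONSEQUENCES FOR PATH FOLLOWING

### A. Straight paths

Let $d=2$ and let the path be $\{e\cdot x=0\}$. Inside the boundary layer $|e\cdot x|\le D$, allow any causal guidance law with airspeed at most $v$. On each side of the layer, let the aircraft be flown by an autopilot.

**Corollary 1.**

(a) Suppose both autopilots are neutral, and their mean air velocities have components toward the path greater than $m$. Suppose $e\cdot w$ and $-e\cdot w$ have mean at most $m$ at some scale. Then there is $\alpha>0$ with $\sup_t\mathbb Ee^{\alpha|e\cdot X_t|}<\infty$ from every initial state.

(b) Suppose one autopilot is not neutral, and let $0<\varepsilon<W-v$. There is a smooth periodic wind of zero mean with the following property. An aircraft released on that side at distance $r$ never reaches the layer, and recedes at asymptotic speed above $W-v-\varepsilon$, with probability tending to one as $r\to\infty$.

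*Proof.* (a) Put $Y_t=e\cdot X_t-D$. If $Y_t>0$, let $j\le t$ be the largest integer such that $Y>0$ on $[t-j,t]$. Then $Y_{t-j}\le Y_0^++O_j$, where $O_j$ is the oscillation of $Y$ on $[(t-j-1)^+,t-j]$. The $O_j$ have uniformly bounded exponential moments. For each fixed $j$, condition at time $t-j$ and apply (3) with $m+e\cdot\bar u+\varepsilon\le0$. This gives

$$\mathbb E[e^{\alpha Y_t};Y_t>0]\le\sum_{j\ge0}Ce^{\alpha Y_0^+}e^{-cj}.$$

The other side is treated in the same way.

(b) Apply Theorem 1(b) with $\bar w=0$ and $V^\star$ of length $W-v$ pointing away from the path. Under that autopilot alone, the outward displacement has positive asymptotic speed, so its infimum is almost surely finite. By (2), the tail of this infimum is bounded uniformly in the initial state. The layer is never reached if $r-D$ exceeds its absolute value. ∎

Part (a) holds for every $m<v$ with the autopilot that turns at bounded rate until it faces the path, and then holds that heading. Wind compensation can thus be kept inside the layer, provided that it is switched off outside.

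Theorem 1 also limits strategies that seek to gain speed from the flow. If an autopilot's drift differs from the mean wind plus its calm-air velocity in even one periodic wind, it is not neutral by part (a). By part (b), some wind of zero mean then carries it backwards.

### B. The look-ahead law

Outside the boundary layer of a straight path, the law of [1] reads

$$\dot\theta=k_gv\sin(\Theta(w)-\theta). \tag{16}$$

Here $\theta$ is the heading and $k_g>0$ is the gain. The command $\Theta$ is a continuous, nonconstant function of the local wind.

Consider a sampled implementation with state $(\theta,\theta_c)$ and $u=v(\cos\theta,\sin\theta)$. A reading sets $\theta_c=\Theta(\omega(0))$. Between readings, $\theta$ follows (16) with command $\theta_c$ and Brownian heading noise. A stale command reverts to $\Theta(0)$ at a positive rate. The noise and this rate may be arbitrarily small, and (A1) and (A2) hold.

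**Proposition 2.** This autopilot is not neutral for any continuous nonconstant $\Theta$.

*Proof.* The space $\mathcal O$ contains all polynomials in $u$, hence every smooth function $\phi(\theta)$, hence also $G_t^0\phi$. Under $\pi_0$, we have $\theta_c=\Theta(0)$ and $\theta$ has a smooth positive density $p$.

If the autopilot were neutral, Lemma 2 would give $\pi_0(P_a-P_0)G_t^0\phi=0$. Differentiating at $t=0$ yields

$$\int\big[\sin(\Theta(a)-\theta)-\sin(\Theta(0)-\theta)\big]\,p(\theta)\phi'(\theta)\,d\theta=0$$

for all $\phi$. So the bracket times $p$ is constant. The bracket has a zero, so it vanishes identically. Thus $\Theta(a)=\Theta(0)$ for all $a$, a contradiction. ∎

### C. Sinusoidal shear

The original law can fail in a much simpler wind. In this subsection there is no noise, and the local wind is read exactly and continuously.

**Proposition 3.** Let $v<U_\star<U_0$ and $L>0$. For every sufficiently small $\eta>0$, consider the steady wind

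$$w=\big(U_0\sin(x_2/L),\ \eta v\big).$$

There are a straight path and a nonempty open set of initial states from which the law (16) of [1] recedes from the path forever. Its asymptotic speed of recession tends to $U_\star-v$ as $\eta\to0$.

*Proof.* Put $c_\star=1+\sqrt{(U_\star-v)/(U_\star+v)}$. Orient the path so that the look-ahead vector is $\hat L=-(\cos c_\star\eta,\sin c_\star\eta)$.

For $w=(U,\eta v)$ with $U$ near $U_\star$, this direction is infeasible. The heading commanded in [1] is then the direction of $s\hat L-w$, where $s=\sqrt{|w|^2-v^2}$. The resulting velocity along $x_2$ is $J=\eta v+v\sin\Theta$. The ratio $J/(\eta v)$ extends smoothly to $\eta=0$, where it equals

$$1-\frac{sc_\star+v}{s+U}=\frac s{s+U}\left(1-c_\star+\sqrt{\frac{U-v}{U+v}}\right).$$

This function has a simple zero at $U_\star$. For small $\eta>0$, $J$ therefore has a simple zero $U_\eta$, with $U_\eta\to U_\star$.

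The sinusoidal profile crosses $U_\eta$ with both signs of slope. At one such crossing, $J=0$ and $dJ/dx_2<0$. The variables $(x_2,\theta)$ form a closed system, with an equilibrium at this crossing and $\theta=\Theta$. Its linearization has trace $-k_gv<0$ and determinant $-k_gv\,dJ/dx_2>0$, so the equilibrium is asymptotically stable.

The ground velocity there is $(U_\star-v+o(1),0)$, which points away from the path. All initial states close to this equilibrium and outside the boundary layer on that side therefore run away. ∎

This is consistent with the analysis of [1], where the wind is constant. Here the mean wind is only $\eta v$, and it is the feedback that holds the aircraft inside a fast stream.

## VI. CONCLUSIONS

For the noisy kinematic model and fading-memory autopilots considered here, neutrality decides whether a weak mean wind protects the aircraft. A neutral autopilot drifts with the mean wind, however strong the gusts. Any other autopilot can be gathered and carried in any direction at nearly the peak wind speed minus the airspeed. Confining wind compensation to a boundary layer of a straight path, with a suitable neutral law outside, gives exponential tails for the cross-track error.

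The capturing wind is tailored to the autopilot, its scales are not prescribed, and it is not required to solve the equations of fluid motion. The theorem does not cover controllers with unbounded memory, or with gains that keep changing with distance. It remains open how much compensation is safe when the gust scale is known, and which autopilots are safe against steady winds alone.

## APPENDIX: Proofs of the Auxiliary Lemmas

### A. Proof of Lemma 1

(a) With probability $e^{-\lambda T}$, no reading occurs during $[s,s+T]$. The state then follows the free motion, independently of $B$, and its final distribution is at least $\gamma\nu$.

Given the path of $z$, the position is a diffusion with constant diffusivity and measurable drift bounded by $2W$. By Aronson's lower bound [16], its density after time $T$ is at least $c\,e^{-C|y-X_s|^2}$ at $y$, with constants depending only on $d,\kappa,W,T$. This is bounded below on $Q$.

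(b) Apply (a) to a period cell. Each time interval of length $\tau$ contracts total variation by the factor $1-\varepsilon_0$.

(c) Let $T\ge\tau$ be a multiple of the time period. By (b), the chain $Y_j=(X_{jT}\bmod\ell,z_{jT})$ is uniformly ergodic. Let $\mathcal P$ be its kernel, and put

$$A_j=\int_{jT}^{(j+1)T}\big(w(t,X_t)+u(z_t)\big)dt,\qquad f(Y_j)=\mathbb E[A_j\mid Y_j].$$

Define $TV(w)$ as the invariant mean of $f$. The function $\psi=\sum_{i\ge0}\mathcal P^i(f-TV(w))$ is bounded. The variables

$$A_j-TV(w)+\psi(Y_{j+1})-\psi(Y_j)$$

are bounded martingale differences. The maximal Azuma–Hoeffding inequality and the Gaussian maximal bound for $B$ give (2). Incomplete periods add only a bounded error to the integral of the velocity. Almost sure convergence follows from (2) by the Borel–Cantelli lemma. ∎

### B. Proof of Lemma 4

Choose a smooth $h\ge0$ with $h(r)=r$ for $r\le R$, $h(r)=0$ for $r\ge3R$, and $|h'|\le1$. The map $\Pi(x)=h(|x|)x/|x|$ satisfies $\|D\Pi\|\le1$. For a field $\omega$, put

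$$\tilde\omega=\operatorname{adj}(D\Pi)\,(\omega\circ\Pi).$$

The Piola identity gives $\operatorname{div}\tilde\omega=(\det D\Pi)\,(\operatorname{div}\omega)\circ\Pi=0$. Moreover $\sup|\tilde\omega|\le\sup|\omega|$. The field $\tilde\omega$ equals $\omega$ on $B(R)$ and vanishes outside $B(3R)$. This settles the case $\bar w=0$.

For $\bar w\ne0$, it suffices to add one fixed gust that vanishes on $B(3R)$. Choose a unit vector $n\perp\bar w$, and $\varepsilon>0$ with $(1+\varepsilon)|\bar w|<W$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi'=1$ on $[-3R,3R]$ and $-\varepsilon\le\psi'\le1$. Let $\phi$ be a smooth compactly supported cutoff, with values in $[0,1]$ and equal to $1$ on $B(3R)$. With $f(x)=\phi(x)\psi(n\cdot x)$, put

$$\omega_\star=\bar w-(n\cdot\nabla f)\,\bar w+(\bar w\cdot\nabla f)\,n .$$

This is divergence-free, vanishes on $B(3R)$, and equals $\bar w$ outside a compact set. It also equals $(1-\phi\psi')\bar w+O(\sup|\nabla\phi|)$. So $\sup|\omega_\star|<W$ if $\phi$ varies slowly enough, and $\omega_\star+\tilde\omega$ is the required gust. ∎
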